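# Blind Two-Scalar Federated Learning against Devices That Know Their Channels: A Sixth-Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recent federated learning (FL) scheme, all devices send a pilot and one data symbol simultaneously, and the server multiplies the two received sums. No channel state information (CSI) is acquired. We ask what happens when $B$ of the $N$ devices acquire their own CSI anyway and collude, under the same amplitude limit as the others. At fixed accuracy, a bounded number of rounds suffices for averaging if and only if $B=O(\sqrt N)$. Beyond this threshold, the best protocol with a common downlink needs $\exp(\Theta(B^2/N))$ rounds. With private keys, the optimal number of rounds for accuracy $\epsilon$ is
$$\Theta\!\left(\frac{B^6}{\epsilon^2N^2\log N}\right)\qquad\text{for } C\sqrt{N\log N}\le B\le c\,\epsilon^2N .$$
The converse covers arbitrary encoders, correlated keys and unlimited private feedback. The matching algorithm keeps the pilot–data product and uses groups of secret random sizes. The same dependence on $B$ and $N$ holds for zero-order and first-order nonconvex learning, and for asynchronous devices.

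## I. Introduction

In FL over a wireless uplink, much of the cost lies in aggregating the updates of many devices. Over-the-air computation lets the devices transmit together, but it usually requires each of them to compensate its own channel. Blind, or noncoherent, methods remove this requirement [1]–[3]. In the method of Assaad, Nehme and Debbah [1], device $i$ sends a pilot and then a scalar $x_i$, which is a finite difference or a directional derivative of its loss. Up to noise, the server receives $\sum_i h_i$ and $\sum_i h_ix_i$. Their product has mean $\sum_i x_i$, because the cross terms $h_ih_j$ average to zero.

This cancellation requires that the devices make no use of CSI, and the server cannot enforce that. A set of $B$ devices that align their phases obtains the beamforming power gain of order $B^2$ [4], while $N$ blind devices deliver power of order $N$. About $\sqrt N$ informed devices can therefore outweigh all the others. This leads to the question studied here: *how many rounds does blind aggregation need when $B$ devices know their channels and collude?*

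We obtain three results.

1. **The threshold $\sqrt N$ applies to every protocol.** If all devices receive the same downlink and the same pre-stored randomness, as in [1], the optimal number of rounds is $\exp(\Theta(B^2/N))$ above the threshold.
2. **Private keys make the cost polynomial.** Once $B$ exceeds a multiple of $\sqrt{N\log N}$, the optimal order is $B^6/(\epsilon^2N^2\log N)$. The upper and lower bounds agree up to an absolute constant.
3. **The law carries over to learning.** It gives the optimal dependence on $B$ and $N$ for finding a stationary point of a nonconvex loss, also under the timing offsets of [1].

Byzantine over-the-air learning has been studied with CSI at the honest devices. In [5], robust aggregation is implemented through channel inversion. In [6], random groups transmit in separate slots and the server takes their geometric median. These are achievability results for coherent transmission. Here only the attackers can transmit coherently, and we also prove a converse for all protocols. A common spreading code protects against outside jammers [7], but an insider knows such a code. Keys shared by subsets of users go back to broadcast anti-jamming systems [8]. Byzantine multiple-access channels are studied in [9], with message decoding as the goal. We are not aware of earlier round-complexity bounds for the problem considered here.

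Several ideas in the proofs have precedents. The attack on public protocols is the symmetrization argument for arbitrarily varying channels [10]. Hiding a randomly drawn design parameter from a coalition is the principle of Tardos's fingerprinting codes [11], although our algorithm does not identify attackers. The closest mathematical work is that of Kotekal and Gao [12]. They use characteristic functions, in both upper and lower bounds, to establish a logarithmic gain for Gaussian location estimation under mean-shift contamination. Their observations are independent and their noise is Gaussian. In our problem the coalition chooses the dominant noise and the server chooses its measurements adaptively, so both bounds need different constructions.

## II. System Model and Algorithms

### A. System Model

There are $N$ devices and one server. A round consists of two minislots. In round $k$, device $i$ sends $s_{i,k}\in[-1,1]^2$, and the server receives
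$$y_k=(y_{1,k},y_{2,k})=\sum_{i=1}^N h_{i,k}s_{i,k}+n_k. \tag{1}$$
The coefficients $h_{i,k}\sim\mathcal N(0,1)$ and the noises $n_k\sim\mathcal N(0,\sigma^2I_2)$ are all independent, and $0\le\sigma^2\le N$. This is the real-part channel of [1], with Gaussian fading of equal variances and a peak amplitude limit.

**Protocols.** The server holds randomness $\omega$. Before round $k$, it sends each device a private, noiseless message of any length, computed from $\omega,y_1,\dots,y_{k-1}$. Pre-stored sequences and keys count as part of the first message. An honest device chooses its symbols from its data, its own randomness and the messages it has received. A protocol is *public* if all devices always receive the same message.

**Coalitions.** A set $\mathcal B$ of at most $B$ devices is chosen independently of the protocol's randomness and of the channels. Its complement $\mathcal H$ is honest. The coalition knows the protocol and all the data. Its members pool their messages and their own current and past channel coefficients, and send arbitrary symbols in $[-1,1]^2$. They do not overhear the honest devices.

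**Averaging.** Device $i$ holds $x_i\in[-1,1]$, and $\bar x=N^{-1}\sum_i x_i$. Let $K^*(\epsilon)$ be the least number of rounds after which some protocol outputs $\hat x$ with
$$\mathbb P(|\hat x-\bar x|\le\epsilon)\ge 2/3$$
for all inputs and all coalitions. Let $K_{\rm pub}(\epsilon)$ be the same quantity for public protocols.

Throughout, $0<\epsilon\le1/2$, $\iota=\sqrt{-1}$, and logarithms are natural. The symbols $c,C,B_0$ denote positive absolute constants, with $c$ small and $C,B_0$ large. Their values may change between occurrences.

### B. Effect of CSI on the Product Estimate

**Lemma II.1.** *Let the honest devices send $(1,x_i)$ in every round, without feedback.*

*(a) If $B$ devices send $\operatorname{sgn}(h_{i,k})(1,x_i)$, then*
$$\mathbb E[y_{1,k}y_{2,k}]=\sum_{i\in\mathcal H}x_i+\Big(1+\frac2\pi(B-1)\Big)\sum_{i\in\mathcal B}x_i .$$

*(b) If $B^2\le N$, then for every coalition,*
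$$\mathbb E\Big|\frac1{NK}\sum_{k=1}^Ky_{1,k}y_{2,k}-\bar x\Big|\le\frac{2B^2}{N}+\frac C{\sqrt K}.$$

*Proof:* See Appendix A-A.

Part (a) needs only one bit of CSI per member and no communication within the coalition. In the first-order method of [1], it multiplies the weight of each member's loss by about $2B/\pi$. Part (b) shows that the plain product remains accurate when $B$ is well below $\sqrt{\epsilon N}$.

### C. Algorithm 1

The first algorithm keeps the transmissions of [1] and changes only the receiver. The coalition's amplitude is of order $B$, whereas the honest signal has Gaussian tails. Over sufficiently many rounds, the largest samples therefore reveal the honest power. Let $\kappa_K$ be the expected maximum of $K$ independent standard normal variables.

> **Algorithm 1: Peak detection (public)**
> 1. Each device sends $(1,x_i)$ in rounds $1,\dots,K$.
> 2. The server computes $\hat\sigma_\pm=\max_k(y_{1,k}\pm y_{2,k})/(2\kappa_K)$.
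> 3. It outputs $\hat x=(\hat\sigma_+^2-\hat\sigma_-^2)/N$.

### D. Algorithm 2

The sixth power has a simple heuristic explanation. A random group of about $N/B$ devices contains no attacker with constant probability. If the group scrambles its data with secret signs, the coalition acts on the product as noise of size $B^2$. Resolving a signal of size $\epsilon N/B$ then takes about $B^6/(\epsilon^2N^2)$ rounds.

To gain the remaining logarithm, we also keep the group sizes secret. The output of a group of size $m$ is close to $m\bar x$, plus a shift chosen by the coalition. The coalition sees how many of its members belong to the group, but this determines $m$ only roughly. A suitable filter in $m$ suppresses the contribution of all infiltrated groups.

Put
$$\alpha=\frac BN,\qquad M=\Big\lfloor\frac1{50\alpha}\Big\rfloor,\qquad t=\frac{5000\alpha}{\epsilon},\qquad G=\lceil B^{1/4}\rceil,$$
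and let $L$ be the largest odd integer not exceeding $(\log B)/20$. The filter composes a moving average with the standard majority polynomial:
$$P(\zeta)=\frac1M\sum_{m=0}^{M-1}\zeta^m,\qquad Q(p)=\sum_{l>L/2}\binom Llp^l(1-p)^{L-l},$$
$$W(\zeta)=Q(P(\zeta))=\sum_m w_m\zeta^m,\qquad D=\sum_m|w_m|.$$
Let $\mathcal U\subset[-1,1]$ be a grid of $O(1/\epsilon)$ points that comes within $\alpha/(2t)$ of every point of $[-1,1]$.

> **Algorithm 2: Groups of hidden size (private keys)**
> 1. Independently for $g=1,\dots,G$, the server draws a size $m_g$ with $\mathbb P(m_g=m)=|w_m|/D$. It fills $m_g$ seats with independent uniformly chosen devices, and draws independent uniform signs $r_{g,1},\dots,r_{g,K}$.
> 2. A device that holds exactly one seat overall is given the signs of its group $g$, and nothing else. It sends $(1,r_{g,k}x_i)$ in round $k$. All other devices are silent.
> 3. The server computes $Z_g=K^{-1}\sum_k r_{g,k}\,y_{1,k}y_{2,k}$ and
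> $$S(u)=\frac DG\sum_{g=1}^G\operatorname{sgn}(w_{m_g})\,e^{\iota t(Z_g-m_gu)}.$$
> 4. It outputs a point $\hat x\in\mathcal U$ that maximizes $|S(u)|$.

## III. Round Complexity and Convergence Analysis

### A. Guarantees for Algorithms 1 and 2

**Theorem III.1.** *If $B\le c\epsilon^2N$, Algorithm 1 gives*
$$K_{\rm pub}(\epsilon)\le\exp\!\big(C\epsilon^{-2}(1+B^2/N)\big).$$

*Proof:* See Appendix A-B.

**Theorem III.2.** *If $\max\{B_0,\sqrt N\}\le B\le c\epsilon^2N$, Algorithm 2 gives*
$$K^*(\epsilon)\le\frac{CB^6}{\epsilon^2N^2\log B}.$$

*Proof:* See Appendix B.

### B. Converse for All Protocols

**Theorem III.3.** *If $B_0\le B\le\epsilon N$, then, even when $\sigma=0$,*
$$K_{\rm pub}(\epsilon)\ge c\,e^{cB^2/(\epsilon N)},\qquad K^*(\epsilon)\ge c\min\Big\{e^{cB^2/(\epsilon N)},\ \frac{B^6}{\epsilon^2N^2\log B}\Big\}.$$

*Proof:* See Appendix C.

Combining the three theorems gives the main result.

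**Corollary III.4.** *Let $1\le B\le c\epsilon^2N$.*

*(a) If $B\ge C\sqrt{N\log N}$, then, with absolute implied constants,*
$$K^*(\epsilon)=\Theta\Big(\frac{B^6}{\epsilon^2N^2\log N}\Big).$$

*(b) For fixed $\epsilon$,*
$$1+\log K_{\rm pub}=\Theta\Big(1+\frac{B^2}N\Big),\qquad 1+\log K^*=\Theta\Big(1+\min\Big\{\frac{B^2}N,\log N\Big\}\Big).$$

*Proof:* In (a), $\log B=\Theta(\log N)$. The second term of the minimum in Theorem III.3 is at most $N^5$, and the first is larger when $C$ is large. In (b), the upper bounds follow from Theorems III.1 and III.2. The lower bounds are trivial when $B^2/N$ is bounded. Otherwise Theorem III.3 applies, and the second term of its minimum is at least $N/\log N$. ∎

Neither algorithm uses feedback. In the range of (a), unlimited feedback therefore saves at most a constant factor.

### C. Zero-Order and First-Order Learning

Let $F=N^{-1}\sum_iF_i$ on $\mathbb R^d$, where $F_i(\theta)=\mathbb E f_i(\theta,\xi_i)$ and the devices draw their samples $\xi_i$ independently.

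**Assumption III.5.** Each $f_i(\cdot,\xi_i)$ is differentiable and 1-Lipschitz, each $\nabla F_i$ is $\mu$-Lipschitz, and $F(0)-\inf F\le\hat\Delta$. The known constants $\mu$ and $\hat\Delta$ are at least 1.

**Theorem III.6.** *Let $\epsilon,\beta\in(0,1/3]$ and $C\sqrt{N\log N}\le B\le c\epsilon^2N/d$. Put $T=1+\lceil11\mu\hat\Delta/\epsilon^2\rceil$. Under Assumption III.5, there are a zero-order protocol and a first-order protocol that use*
$$O\Big(\frac{d^2T\log(dT/\beta)}{\epsilon^2}\cdot\frac{B^6}{N^2\log N}\Big)$$
*rounds and output $\hat\theta$ with $\mathbb P(\|\nabla F(\hat\theta)\|\le\epsilon)\ge1-\beta$ against every coalition. Any protocol with this guarantee needs at least $cB^6/(N^2\log N)$ rounds.*

*Proof:* See Appendix D.

The dependence on $B$ and $N$ is thus optimal. We do not claim optimality in the other parameters of this theorem.

## IV. Asynchronous Devices

In the asynchronous model of [1], some devices start one minislot late. A round then occupies three minislots with the same fading. We allow the set of late devices to be unknown, and we let the coalition use all three minislots.

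**Theorem IV.1.** *All results of Section III hold in this model, with other absolute constants, when the algorithms are applied to the pair $(y_{1,k}+y_{3,k},\,y_{2,k})$.*

*Proof:* A device with symbols $(1,s)$ contributes $h_{i,k}(1,s)$ to this pair if it is on time, and $h_{i,k}(s,1)$ if it is late. Appendices A-B and B use the honest symbols only through their amplitude bound, their product, and the squares of their sum and difference. The swap changes none of these. The coalition's amplitude and the noise variance at most double. The two noise components remain independent, so they add the same variance to the sum and to the difference. The upper bounds follow.

For the lower bounds, take no device to be late and keep the coalition silent in the third minislot. That minislot then carries only independent noise, and the model reduces to (1). ∎

## V. Numerical Illustration

We evaluate the formulas above; no simulations are reported. Take $N=10^4$ and $B=125$. By Lemma II.1(a), each informed device has weight about $79.9$. The coalition has total weight about $9993$, against $9875$ for all honest devices together. Thus $1.25\%$ of the devices control more than half of the objective.

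For fixed accuracy, Corollary III.4 gives the following optimal numbers of rounds.

| Coalition size | Public protocols | Private keys |
|---|---|---|
| $B=O(\sqrt N)$ | $\Theta(1)$ | $\Theta(1)$ |
| $B=N^{2/3}$ | $e^{\Theta(N^{1/3})}$ | $\Theta(N^2/\log N)$ |
| $B=\alpha N$, $\alpha$ small and fixed | $e^{\Theta(N)}$ | $\Theta(N^4/\log N)$ |

The constants in Algorithm 2 are large. Its purpose is to establish the optimal order.

## VI. Conclusion

Blind aggregation tolerates order $\sqrt N$ channel-aware insiders at constant cost. Larger coalitions impose an exponential cost on public protocols. From order $\sqrt{N\log N}$ on, private keys reduce this cost to the order $B^6/(\epsilon^2N^2\log N)$, which no protocol improves.

The constant in the exponent remains open, as does the exact order for $c\epsilon^2N<B\le\epsilon N$. Average power constraints, fading with memory and coalitions that overhear the uplink would need a separate analysis.

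## Appendix A: The Product Estimate and Algorithm 1

Let $z_k=\sum_{i\in\mathcal B}h_{i,k}s_{i,k}$ and $e_k=y_k-z_k$. Both entries of $z_k$ are bounded in magnitude by $A_k=\sum_{i\in\mathcal B}|h_{i,k}|$, and $\mathbb EA_k^2\le B^2$. Without feedback, the $e_k$ are i.i.d. centered Gaussian vectors, independent of the whole sequence $(z_k)$.

### A. Proof of Lemma II.1

We have $\mathbb E[e_{1,k}e_{2,k}]=\sum_{\mathcal H}x_i$. Part (a) follows from $\mathbb Eh_{i,k}^2=1$ and $\mathbb E|h_{i,k}h_{j,k}|=2/\pi$ for $i\ne j$.

For (b), drop the round index and expand
$$y_1y_2=e_1e_2+(z_1e_2+z_2e_1)+z_1z_2.$$
The time average of the first term has variance at most $CN^2/K$. That of the second is centered, with variance at most $CNB^2/K\le CN^2/K$. The third has expected magnitude at most $B^2$. Finally, $|\sum_{\mathcal H}x_i-N\bar x|\le B\le B^2$. ∎

### B. Proof of Theorem III.1

The variable $(e_{1,k}\pm e_{2,k})/2$ has variance
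$$v_\pm=\frac14\sum_{i\in\mathcal H}(1\pm x_i)^2+\frac{\sigma^2}2\le2N,$$
and $v_+-v_-=\sum_{\mathcal H}x_i$.

The maximum of $K$ independent standard normal variables has variance at most 1 and mean $\kappa_K\ge c\sqrt{\log K}$. Since $A_k$ is a $\sqrt B$-Lipschitz function of a standard normal vector, $\mathbb E\max_kA_k\le B+\sqrt{2B\log K}$. Hence
$$\mathbb E|\hat\sigma_\pm-\sqrt{v_\pm}|\le\frac{\sqrt{2N}+B+\sqrt{2B\log K}}{\kappa_K}\le\frac{\epsilon\sqrt N}{100},$$
provided that $\log K\ge C\epsilon^{-2}(1+B^2/N)$ and $B\le c\epsilon^2N$.

By Markov's inequality, both errors are at most $0.06\,\epsilon\sqrt N$ with probability at least $2/3$. In that case $|\hat\sigma_\pm^2-v_\pm|\le0.18\,\epsilon N$, so $|\hat x-\bar x|\le0.36\,\epsilon+B/N\le\epsilon$. ∎

## Appendix B: Proof of Theorem III.2

We may assume $|\mathcal B|=B$, by adding members who behave honestly. Take $c\le5000^{-2}$, so that $t^2\le\alpha\le1/50$. The hypotheses also give $\epsilon^2\ge\alpha\ge1/B$. Set
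$$K=\lceil C_1t^2B^4/L\rceil,$$
where the absolute constant $C_1\ge1$ is fixed in Part D. This $K$ has the claimed order. All $o(\cdot)$ terms refer to $B\to\infty$, uniformly in the other parameters.

### A. Properties of the Filter

**Lemma B.1.** *Let $\delta=(2/3)^L$. Then $\deg W\le LM$ and $1\le D\le3^L$. Moreover,*

- *$|W(\zeta)-1|\le\delta$ if $|\zeta-1|\le4\alpha$;*
- *$|W(\zeta)|\le\delta$ if $|\zeta|\le1+2\alpha$ and $|\zeta-1|\ge3000\alpha$.*

*Proof:* The degree bound is immediate. The coefficient $\ell_1$ norms of $P$ and $1-P$ are at most 1 and 2, so $D\le3^L$. Also $D\ge W(1)=1$.

For complex $|p|\le0.1$ we have $|Q(p)|\le2^L(0.11)^{L/2}\le\delta$. Since $L$ is odd, $Q(p)+Q(1-p)=1$. In the first region, $|P-1|\le e^{4\alpha M}-1<0.1$. In the second, $M\ge1/(100\alpha)$ gives
$$|P(\zeta)|\le\frac{1+e^{2\alpha M}}{M|\zeta-1|}<0.1.\qquad∎$$

Define $\chi_u=N^{-1}\sum_{i\in\mathcal H}e^{\iota t(x_i-u)}$ and
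$$a_j(u)=\frac{(\alpha e^{-\iota tu})^j}{j!}\,W^{(j)}(\chi_u).$$
Restoring the $B$ missing terms and expanding around $\bar x$ gives
$$|\chi_u-e^{\iota t(\bar x-u)}|\le\alpha+t^2/2\le3\alpha/2.$$

Let $u_0$ be a grid point nearest to $\bar x$. Then $|\chi_{u_0}-1|\le2\alpha$. Call $u\in\mathcal U$ *far* if $|u-\bar x|>\epsilon$. For such $u$ we have $5000\alpha<t|u-\bar x|\le2$, so
$$|\chi_u-1|\ge(10^4/\pi-3/2)\alpha>3002\alpha.$$
Apply Cauchy's estimates to $W-1$ or to $W$ on the disc of radius $2\alpha$ around $\chi_u$. For $u=u_0$ and for every far $u$, this yields
$$\big|a_j(u)-\mathbf 1\{j=0,\ u=u_0\}\big|\le2^{-j}\delta\qquad(j\ge0). \tag{2}$$

### B. Removing the Honest Fading

In this appendix we include the receiver noise in the coalition's signal, so $z_k=\sum_{\mathcal B}h_{i,k}s_{i,k}+n_k$ and $e_k=y_k-z_k$. Since $\sigma^2\le N\le B^2$, each entry of $z_k$ has $L^8$ norm at most $CB$.

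Let $j_g$ be the number of seats of group $g$ held by the coalition. Call the group *clean* if $j_g=0$. Let $\mathcal F$ be generated by:

- the multiset of coalition members seated in each group;
- all signs $r_{g,k}$;
- the coalition's channels and randomness, and the receiver noise.

The sequence $(z_k)$ is $\mathcal F$-measurable and does not depend on the signs of clean groups.

Let $X_g$ be the sum of $x_i$ over the honest seats of group $g$, counted with multiplicity, and put
$$Y_g=\frac1K\sum_kr_{g,k}z_{1,k}z_{2,k}.$$

**Lemma B.2.** $t\,\mathbb E|Z_g-X_g-Y_g|\le CGL^2/\sqrt B$.

*Proof:* The total number of seats is at most $\Lambda=GLM$. For large $B$ we have $\Lambda\le GLN/B\le GLB\le B^2$.

Let $X_g'$ be the sum of $x_i$ over the honest devices of group $g$ that transmit. Given the sizes, a seat shares its device with another seat with probability at most $\Lambda/N\le GL/B$. Since $tM\le100/\epsilon\le100\sqrt B$,
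$$t\,\mathbb E|X_g-X_g'|\le tLM\cdot GL/B\le100\,GL^2/\sqrt B.$$
Next,
$$Z_g-X_g'-Y_g=\frac1K\sum_k(r_{g,k}e_{1,k}e_{2,k}-X_g')+\frac1K\sum_kr_{g,k}(z_{1,k}e_{2,k}+z_{2,k}e_{1,k}).$$
Given the seating, the terms of the first sum are independent and centered, with variance at most $3\Lambda^2$. Given the seating and $\mathcal F$, the terms of the second are independent and centered, with variance at most $2\Lambda\|z_k\|^2$. Therefore
$$t^2\,\mathbb E(Z_g-X_g'-Y_g)^2\le\frac{Ct^2(\Lambda^2+\Lambda B^2)}K\le\frac{CGL^2}B.$$
The two estimates prove the lemma. ∎

Let $S'(u)$ be $S(u)$ with $Z_g$ replaced by $X_g+Y_g$. Lemma B.2 gives
$$\mathbb E\max_u|S(u)-S'(u)|\le CDGL^2/\sqrt B. \tag{3}$$

### C. Suppressing the Infiltrated Groups

Given $\mathcal F$, the pairs $(m_g,X_g)$ are independent, and the law of each depends only on $j_g$. Indeed, given $j_g$, the occupants of the coalition's seats are uniform on $\mathcal B$ and independent of $(m_g,X_g)$.

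Summing over the size of the group and the positions of the coalition's seats gives
$$\mathbb E\big[D\operatorname{sgn}(w_{m_g})e^{\iota t(X_g-m_gu)}\mathbf 1\{j_g=j\}\big]=\sum_mw_m\binom mj(\alpha e^{-\iota tu})^j\chi_u^{m-j}=a_j(u). \tag{4}$$
With $\pi_j=\mathbb P(j_g=j)$, it follows that
$$\mathbb E[S'(u)\mid\mathcal F]=\frac1G\sum_ge^{\iota tY_g}\frac{a_{j_g}(u)}{\pi_{j_g}}.$$
Equations (2) and (4) also give $\pi_0\ge(1-\delta)/D\ge1/(3D)$.

Define
$$\hat q=\frac1{G\pi_0}\sum_{g\text{ clean}}e^{\iota tY_g}.$$
By (2), simultaneously for $u=u_0$ and all far $u$,
$$\big|\mathbb E[S'(u)\mid\mathcal F]-\hat q\,\mathbf 1\{u=u_0\}\big|\le\frac\delta G\sum_g\frac{2^{-j_g}}{\pi_{j_g}}. \tag{5}$$
The right side has expectation at most $2\delta$, whatever the coalition does.

The summands of $S'(u)$ are conditionally independent and have modulus $D/G$. Since $|\mathcal U|\le C\sqrt B$, Hoeffding's inequality yields
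$$\mathbb E\max_u\big|S'(u)-\mathbb E[S'(u)\mid\mathcal F]\big|\le CD\sqrt{(\log B)/G}. \tag{6}$$

### D. Contribution of the Clean Groups

Condition on everything that generates $\mathcal F$ except the signs of the clean groups. For clean $g$, the variables $e^{\iota tY_g}$ are then independent, with common mean
$$q=\prod_k\cos\varphi_k,\qquad\varphi_k=t\,z_{1,k}z_{2,k}/K.$$
The number $G_0$ of clean groups is binomial with parameters $G$ and $\pi_0$. Both $\hat q-qG_0/(G\pi_0)$ and $G_0/(G\pi_0)-1$ have second moment at most $1/(G\pi_0)$. Hence
$$\mathbb E|\hat q-q|\le2/\sqrt{G\pi_0}\le C\sqrt{D/G}. \tag{7}$$

The moment bound on $z_k$, together with $K\ge B^2/L$, gives
$$\mathbb E\sum_k\varphi_k^2\le CL/C_1,\qquad\mathbb E\sum_k\varphi_k^4\le CL^2/K=o(1).$$
Fix $C_1$ large. For large $B$, with probability at least $0.9$ we then have $\sum_k\varphi_k^2\le L/5$ and $\max_k|\varphi_k|\le1$. Since $\cos\varphi\ge e^{-\varphi^2}$ on $[-1,1]$, this event implies $q\ge e^{-L/5}$.

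Our parameters satisfy $D\le B^{0.055}$, $e^{-L/5}\ge B^{-0.01}$ and $\delta\le e^{-2L/5}$. The expected errors in (3), (5), (6) and (7) are therefore all $o(e^{-L/5})$. By Markov's inequality, with probability at least $0.9-o(1)$,
$$|S(u_0)|>\tfrac12e^{-L/5}>|S(u)|\quad\text{for every far }u.$$
On this event the maximizer is within $\epsilon$ of $\bar x$. ∎

## Appendix C: Proof of Theorem III.3

We prove a statement about arbitrary local data, which also applies to learning.

**Proposition C.1.** *Let $B_0\le B\le n$ and $n+B/2\le N$. Consider two instances, indexed by $b=\pm1$, that differ only in the data of a set $\mathcal I$ of $n$ devices. Suppose that $K\le ce^{cB^2/n}$, and that either the protocol is public or $K\le cB^6/(n^2\log B)$. Then there are randomized coalitions for the two instances under which the laws of the server's view have total variation distance less than $1/3$.*

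To deduce Theorem III.3, take $n=\lfloor\epsilon N\rfloor+1\le2\epsilon N$, with $x_i=b$ on $\mathcal I$ and $x_i=0$ elsewhere. An estimate within $\epsilon$ of $\bar x$ has sign $b$. Success with probability $2/3$ on both instances would force a distance of at least $1/3$.

For small $c$, the hypothesis forces $K=0$ when $B^2<n$. We may therefore assume $n\le B^2$.

### A. Signal Synthesis and Public Protocols

Fix a set $\mathcal J$ of $\lfloor B/2\rfloor$ devices outside $\mathcal I$. By Gaussian concentration, $A_k=\sum_{\mathcal J}|h_{i,k}|$ is at least $B/8$ except with probability $e^{-cB}$. In that case $\mathcal J$ can deliver any vector $a\in[-B/8,B/8]^2$, by sending $s_{i,k}=\operatorname{sgn}(h_{i,k})\,a/A_k$.

In both attacks below, the desired vector is the sum of a vector in $[-B/16,B/16]^2$ and a conditionally centered Gaussian vector with covariance at most $CnI_2$. Since $B\le n$, synthesis fails in some round with probability at most
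$$CKe^{-c'B^2/n}\le1/50, \tag{8}$$
where $c'$ is absolute and $c$ is chosen small enough. We analyze ideal attacks in which synthesis never fails, and add (8) for each instance.

Suppose the protocol is public. The coalition $\mathcal J$ simulates the devices of $\mathcal I$ on instance $-b$, using the public messages, fresh device randomness and fresh fading. It delivers their superposition. The server then receives one copy of $\mathcal I$ from each instance, so its ideal view does not depend on $b$. This proves the public case.

With private keys, the coalition can simulate only its own members. It will amplify their contributions by random weights, chosen so that the two instances remain indistinguishable. Two lemmas prepare this attack.

### B. Gaussian Densities with Complex Covariance

Let $p_0(s)$ be the probability density proportional to $(1-s^2)_+^4$. Put $A=B/16$ and $p(y)=A^{-2}p_0(y_1/A)p_0(y_2/A)$.

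**Lemma C.2.** *Let $\Sigma\succeq\rho I_2$ with $\rho>0$, and let $\Delta$ be real symmetric with $\|\Delta\|\le1$. For complex $|z|<\rho$, let $\phi_z$ be the Gaussian kernel with Fourier transform $\exp(-\eta^T(\Sigma+z\Delta)\eta/2)$, and put $q_z=p*\phi_z$. Then $q_z(y)$ is holomorphic in $z$, and for $|z|\le\rho/4$,*
$$\int|q_z(y)|\,dy\le\exp\big(C(\operatorname{Im}z)^2/B^4\big).$$

*Proof:* Holomorphy follows from Fourier inversion, since $\Sigma+z\Delta$ has positive definite real part.

Write $z=a+\iota s$ with $|z|\le\rho/4$. Choose linear coordinates in which $\Sigma+a\Delta$ is the identity and $\Delta$ is diagonal. Then $\phi_z$ is a product of two one-dimensional kernels with variances $1+\iota\tau_l$, where $|\tau_l|\le1/3$. Direct integration gives
$$\int|\phi_z|^2/\phi_a=\prod_{l=1}^2(1-\tau_l^2)^{-1/2}\le9/8.$$

In the original coordinates, let $\mathcal L=\frac12\sum_{l,m}\Delta_{lm}\partial_l\partial_m$. The ratios $(p_0')^2/p_0$ and $(p_0'')^2/p_0$ are bounded on $(-1,1)$, so $\int(\mathcal Lp)^2/p\le CB^{-4}$.

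The heat equation gives $\partial_zq_z=(\mathcal Lp)*\phi_z$. By the Cauchy–Schwarz inequality,
$$|\partial_zq_z|^2\le q_a\cdot\Big(\frac{(\mathcal Lp)^2}p*\frac{|\phi_z|^2}{\phi_a}\Big).$$
Hence $\int|\partial_zq_z|^2/q_a\le CB^{-4}$. The same bound holds along the segment from $a$ to $z$, so $\int|q_z-q_a|^2/q_a\le Cs^2B^{-4}$. Since $\int q_z=\int q_a=1$,
$$\Big(\int|q_z|\Big)^2\le\int\frac{|q_z|^2}{q_a}=1+\int\frac{|q_z-q_a|^2}{q_a}\le1+\frac{Cs^2}{B^4}.\qquad∎$$

### C. A Weight Distribution That Hides Its Sign

The next lemma gives a distribution that puts almost all its mass at 1, yet looks symmetric to functions of slow growth in the complex plane. The proof is a variant of Bernstein's interpolation formula with a Gaussian multiplier; see [13] for this contour technique.

**Lemma C.3.** *Let $0<\Omega\le1/2$ and $\lambda\ge1$. There is a probability measure $\nu$ on $[-20\lambda/\Omega,20\lambda/\Omega]$ with*
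$$\nu(v\ne1)\le C_0\Omega,\qquad\int|v|\,d\nu\le C_0,$$
*where $C_0$ is absolute, that has the following property. If $\psi$ is holomorphic near the disc $|z|\le22\lambda/\Omega$ and satisfies $|\psi(z)|\le\exp(\Omega^2(\operatorname{Im}z)^2/(64\lambda))$ on it, then*
$$\Big|\int(\psi(v)-\psi(-v))\,d\nu(v)\Big|\le C\Omega e^{-2\lambda}.$$

*Proof:* Define an odd function $u$ and an even function $E$ by
$$u(w)=\psi(w/\Omega)-\psi(-w/\Omega),\qquad E(w)=e^{-w^2/(64\lambda)}\,\frac{\sin(w/2)}{w/2}.$$
Choose a multiple $X$ of $\pi$ in $[16\lambda,20\lambda]$. We integrate
$$\frac{u(w)E(w)}{(w^2-\Omega^2)\cos w}$$
around the rectangle $|\operatorname{Re}w|\le X$, $|\operatorname{Im}w|\le8\lambda$, which lies in $|w|\le22\lambda$.

At a boundary point $w=a+\iota s$, we have $|\cos w|\ge e^{|s|}/3$ and $|\sin(w/2)|\le e^{|s|/2}$. The integrand therefore has modulus at most
$$C\lambda^{-3}\exp\Big(\frac{2s^2-a^2}{64\lambda}-\frac{|s|}2\Big).$$
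The exponent is at most $-2\lambda$ on the horizontal sides and at most $-4\lambda$ on the vertical sides. The integral is thus $O(e^{-2\lambda})$.

The residues at $\pm\Omega$ sum to $u(\Omega)E(\Omega)/(\Omega\cos\Omega)$. The other poles are the points $w_l=(l+\frac12)\pi$ with $|w_l|<X$. Since $E(\Omega)\ge1/2$, the residue theorem gives
$$\Big|u(\Omega)+\sum_l\gamma_lu(w_l)\Big|\le C\Omega e^{-2\lambda},\qquad\gamma_l=-\frac{\Omega\cos\Omega}{E(\Omega)}\cdot\frac{E(w_l)}{(w_l^2-\Omega^2)\sin w_l}. \tag{9}$$
The numbers $\gamma_l$ are real, do not depend on $\psi$, and satisfy $|\gamma_l|\le C\Omega|w_l|^{-3}$.

Place mass 1 at the point 1 and mass $|\gamma_l|$ at $\operatorname{sgn}(\gamma_l)w_l/\Omega$, and normalize to obtain $\nu$. The two bounds on $\nu$ follow from the convergence of $\sum|w_l|^{-3}$ and $\sum|w_l|^{-2}$. Since $u$ is odd and the total mass before normalization is at least 1, the last claim follows from (9). ∎

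### D. The Attack on General Protocols

**Choice of the coalition.** Apply Lemma C.3 with $\lambda=\log B$ and $\Omega=c_0B/n$, where $c_0=\min\{1/2,1/(100C_0)\}$. Draw independent $v_i'\sim\nu$ for $i\in\mathcal I$. On instance $b$, put $v_i=bv_i'$. The coalition is $\mathcal J\cup\mathcal S$, where $\mathcal S=\{i:v_i'\ne1\}$.

Markov's inequality gives $\mathbb P(|\mathcal S|>B/2)\le1/50$. Let $V=(2C_0+1)n$ and $v_{\max}=20\lambda/\Omega$. Since $\mathbb Ee^{|v_i|/v_{\max}}\le e^{2C_0/v_{\max}}$,
$$\mathbb P(\|v\|_1>V)\le e^{-n/v_{\max}}=e^{-c_0B/(20\log B)}=:\eta_B. \tag{10}$$
If $|\mathcal S|>B/2$ or $\|v\|_1>V$, no attack takes place.

**Transmitted signal.** Append the randomness of all devices to $\omega$. Including it in the server's view can only increase the total variation distance.

Given $(\omega,y_{<k})$, let $s_{i,k}^\pm$ be the symbols that device $i\in\mathcal I$ would honestly send on the two instances. Define $R_{i,k}$ and $\Delta_{i,k}$ by
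$$s_{i,k}^\pm(s_{i,k}^\pm)^T=R_{i,k}\pm\Delta_{i,k}.$$
Then $0\preceq R_{i,k}\preceq2I_2$ and $\|\Delta_{i,k}\|\le1$. Device $i$ can compute both matrices from its own messages and randomness.

The members of $\mathcal S$ stay silent. The members of $\mathcal J$ deliver the sum of a fresh vector with density $p$ and an independent centered Gaussian vector with covariance
$$4VI_2+\sum_{i\in\mathcal S}(R_{i,k}+v_i\Delta_{i,k}).$$
This matrix lies between $3VI_2$ and $(5V+2n)I_2$, so (8) applies.

Every honest device of $\mathcal I$ has $v_i=b$, so it too contributes covariance $R_{i,k}+v_i\Delta_{i,k}$. In the ideal attack, the law of $y_k$ given $(v,\omega,y_{<k})$ is therefore
$$p*\mathcal N\Big(0,\ \Sigma_k^0+\sum_{i\in\mathcal I}v_i\Delta_{i,k}\Big), \tag{11}$$
where $\Sigma_k^0\succeq4VI_2$ depends only on $(\omega,y_{<k})$. The instance enters only through the law of $v$.

**Changing one weight at a time.** Fix an event $\mathcal E$ in the server's view. For $\|v\|_1\le2V$, let $\Psi(v)$ be its probability under the kernels (11). Set $\Psi(v)=0$ otherwise.

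Fix $i\in\mathcal I$ and the other weights $v_{-i}$, with $\|v_{-i}\|_1\le V$. Replace $v_i$ in (11) by a complex variable $z$, and call the resulting kernel $q_{k,z}$. Lemma C.2 applies with $\rho=3V$ for every history. Define
$$\psi(z)=\mathbb E_\omega\int\mathbf 1_{\mathcal E}\prod_{k=1}^Kq_{k,z}(y_k\mid\omega,y_{<k})\,dy_1\cdots dy_K.$$
Take absolute values and integrate $y_K$ first, then $y_{K-1}$, and so on. This gives
$$|\psi(z)|\le\exp\big(CK(\operatorname{Im}z)^2/B^4\big)\qquad(|z|\le3V/4). \tag{12}$$
The bound holds under arbitrary feedback, because Lemma C.2 is uniform in the history. The integrand is holomorphic in $z$ with locally bounded $L^1$ norm, so $\psi$ is holomorphic in the open disc.

For large $B$ we have $22\lambda/\Omega<3V/4$. For small $c$, the hypothesis $K\le cB^6/(n^2\log B)$ gives $CK/B^4\le\Omega^2/(64\lambda)$. By (12), Lemma C.3 applies to $\psi$. Moreover, $\psi(v_i)=\Psi(v)$ whenever $|v_i|\le v_{\max}$.

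Now pass from $b=1$ to $b=-1$ by reflecting the laws of the $n$ weights one after another. The law of $(|v_i|)_i$ stays the same, so (10) holds at every step. Each step changes $\mathbb E\Psi(v)$ by at most $C\Omega e^{-2\lambda}+\eta_B$. Since $n\le B^2$, the total change is at most
$$n(C\Omega B^{-2}+\eta_B)\le C/B+B^2\eta_B.$$

Adding the failure probabilities for both instances, the distance between the actual views is at most
$$4/50+2\eta_B+C/B+B^2\eta_B.$$
This is less than $1/3$ for $B\ge B_0$, which proves Proposition C.1. ∎

## Appendix D: Proof of Theorem III.6

### A. Upper Bound

Put $\epsilon'=\epsilon/(12\sqrt d)$ and $\gamma=\epsilon'/\mu$, and start from $\theta=0$. Let $\mathbf e_l$ be the $l$-th coordinate vector. To estimate $\partial_lF(\theta)$, each device draws a fresh sample and forms
$$x_i=\frac{f_i(\theta+\gamma\mathbf e_l,\xi_i)-f_i(\theta-\gamma\mathbf e_l,\xi_i)}{2\gamma}\qquad\text{or}\qquad x_i=\partial_lf_i(\theta,\xi_i).$$
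For coalition members, these are the values they would hold if they were honest.

In both cases $|x_i|\le1$, $|\mathbb E\bar x-\partial_lF(\theta)|\le\epsilon'$ and $\operatorname{Var}\bar x\le1/N$. The hypothesis on $B$ gives $N\epsilon'^2\ge100$. By Chebyshev's inequality, $|\bar x-\mathbb E\bar x|\le\epsilon'$ with probability at least $0.99$.

Run Algorithm 2 with accuracy $\epsilon'$ and fresh keys. Conditionally on all earlier runs, its output is within $3\epsilon'$ of $\partial_lF(\theta)$ with probability at least $0.65$. By Azuma's inequality, the median of $O(\log(dT/\beta))$ runs misses this accuracy with probability at most $\beta/(dT)$. With probability at least $1-\beta$, each of the first $T$ gradient estimates $g$ therefore satisfies $\|g-\nabla F(\theta)\|\le\epsilon/4$.

If $\|g\|\le3\epsilon/4$, the server outputs $\theta$, and then $\|\nabla F(\theta)\|\le\epsilon$. Otherwise $\|\nabla F(\theta)\|\ge\epsilon/2$, and the server broadcasts the new model $\theta-g/\mu$. By smoothness,
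$$F(\theta-g/\mu)\le F(\theta)-\frac{\|\nabla F(\theta)\|^2-\|g-\nabla F(\theta)\|^2}{2\mu}\le F(\theta)-\frac{3\epsilon^2}{32\mu}.$$
The procedure thus stops within $T$ iterations, and Theorem III.2 gives the stated number of rounds.

### B. Lower Bound

Apply Proposition C.1 with $n=\lfloor N/2\rfloor+1$. On instance $b$, let $f_i(\theta,\xi_i)=\sqrt{1+(\theta_1-b)^2}$ for $i\in\mathcal I$, and $f_i=0$ otherwise. Assumption III.5 holds.

If $b\theta_1\le0$, then $\|\nabla F(\theta)\|\ge1/(2\sqrt2)>1/3$. A successful output therefore identifies $b$. For $B\ge C\sqrt{N\log N}$, the exponential term in Proposition C.1 exceeds the polynomial one, and hence $K\ge cB^6/(N^2\log N)$. ∎

## References

[1] M. Assaad, Z. Nehme and M. Debbah, "Communication-efficient zero-order and first-order federated learning methods over wireless networks," arXiv:2508.08013, 2025.

[2] M. Dahl, Z. Chen and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453, 2026.

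[3] H. Wen, N. Michelusi, O. Simeone, Y. Yang and H. Xing, "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," arXiv:2609.08312, 2026.

[4] R. Mudumbai, D. R. Brown, U. Madhow and H. V. Poor, "Distributed transmit beamforming: Challenges and recent progress," *IEEE Communications Magazine*, 2009.

[5] S. Huang, Y. Zhou, T. Wang and Y. Shi, "Byzantine-resilient federated machine learning via over-the-air computation," arXiv:2105.10883, 2021.

[6] H. Sifaou and G. Y. Li, "Robust federated learning via over-the-air computation," arXiv:2111.01221, 2021.

[7] A. Pérez-Neira et al., "Waveforms for computing over the air," arXiv:2405.17007, 2024.

[8] Y. Desmedt et al., "Broadcast anti-jamming systems," *Computer Networks*, 2001.

[9] N. Sangwan, M. Bakshi, B. K. Dey and V. M. Prabhakaran, "Byzantine multiple access channels, Part I: Reliable communication," arXiv:2211.12769, 2022.

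[10] I. Csiszár and P. Narayan, "Capacity of the Gaussian arbitrarily varying channel," *IEEE Transactions on Information Theory*, 1991.

[11] G. Tardos, "Optimal probabilistic fingerprint codes," *Journal of the ACM*, 2008.

[12] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350, 2024.

[13] G. Schmeisser and F. Stenger, "Sinc approximation with a Gaussian multiplier," *Sampling Theory in Signal and Image Processing*, 2007.
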